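# Steerable Kernels as Impulse Responses: An Elementary Proof that SE(3)-Equivariant Linear Maps are Convolutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Weiler, Geiger, Welling, Boomsma and Cohen that the SE(3)-equivariant linear maps between fields over $\mathbb R^3$ are the cross-correlations with rotation-steerable kernels. The kernel is constructed as the response of the map to a small radial bump. This response is steerable because the bump is radial, and the convolution formula follows by superposition. The proof uses Riemann sums and uniform continuity, and needs no existence or uniqueness theorem for kernels. It gives the original theorem exactly and, at the same time, its correct form for continuous maps that have no integral kernel. We also verify that the spherical harmonic kernel basis is complete. A supplement removes the continuity hypothesis.

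## 1 Introduction

A network that processes molecules or other three-dimensional data should behave consistently when its input is moved rigidly. 3D Steerable CNNs [1] achieve this by restricting their convolution kernels. The main theorem of [1], its Theorem 2, says that nothing is lost by the restriction: the equivariant linear layers are exactly the steerable cross-correlations.

The original proof begins by writing a continuous linear layer as an integral against a continuous two-argument kernel. This is an additional hypothesis, which already fails for the identity map. Later proofs in the literature on equivariant networks avoid it by representing the layer by a distribution or a measure. In each case one first obtains a kernel abstractly, and then transfers the symmetry to it by appealing to its uniqueness.

In this paper we do without both steps. We feed the layer a radial bump and take the output, reflected in the origin, as the kernel. One line shows that this continuous function is steerable. A second line shows that cross-correlation with it is the layer itself, applied to a slightly blurred input. Shrinking the bump finishes the proof.

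For the integral operators treated in [1], the kernels converge and we recover the original theorem. For general layers, we find that the equivariant ones are exactly the limits of ordinary steerable cross-correlations. The whole argument is in Sec. 4.1.

## 2 Related Work

Proofs of the theorem can be grouped by where their kernel comes from. Weiler et al. [1] assume an integral kernel and derive a constraint on it. The extensions to homogeneous spaces [2] and to groupoids [3] start from the same assumption. Aronsson [4] uses reproducing kernel Hilbert spaces to give a criterion for a layer to be convolutional.

The shortest general proofs we know evaluate the output of the layer at the origin and study the resulting functional. Jenner and Weiler [5] treat it as a Schwartz distribution, and point out that the integral assumption is restrictive. Kundu and Kondor [6] apply the Riesz–Markov–Kakutani theorem to it. We compare these arguments with ours in Sec. 4.3.

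Our method is closest to classical work on operators that commute with translations. Reading off a filter from its impulse response is standard in signal processing. Doing so with an approximate identity is the method of Wendel [7]; see also Brainerd and Edwards [8]. Equation (6) below is this classical step. What we add is the observation that a *radial* approximate identity makes every approximating kernel exactly steerable, so that the theorem can be proved entirely with continuous functions.

The steerability constraint was solved with spherical harmonics in [1], and for general compact groups with the Peter–Weyl theorem in [9]. In Sec. 4.2 we use the known reduction to the stabilizer of a point [2, 10] and the classical uniqueness of zonal harmonics [11]. The supplement uses the gliding hump method of automatic continuity theory [12, 13]; see [14] for a related result on smooth test functions. We claim no novelty for these methods.

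## 3 Feature spaces as fields

We first fix the feature spaces and the maps between them.

### 3.1 Fields and Transformations

For $i=1,2$, let $\rho_i$ be a representation of $\mathrm{SO}(3)$ on $\mathbb R^{K_i}$. As in [1], the feature space $\mathcal F_i$ consists of the continuous, compactly supported functions $f:\mathbb R^3\to\mathbb R^{K_i}$. A rigid motion $g=tr$ acts on points by $gx=rx+t$ and on fields by

$$[\pi_i(g)f](gx)=\rho_i(r)f(x). \tag{1}$$

We write $\tau_tf=f(\,\cdot-t)$ for a pure translation. A linear map $\Phi:\mathcal F_1\to\mathcal F_2$ is *equivariant* if $\Phi\pi_1(g)=\pi_2(g)\Phi$ for every $g\in\mathrm{SE}(3)$. By (1), this means that for all $g$, $f$ and $x$,

$$[\Phi\pi_1(g)f](gx)=\rho_2(r)[\Phi f](x). \tag{2}$$

### 3.2 Linear Maps and Kernels

We say that $f_n\to f$ *in $\mathcal F_1$* if the convergence is uniform and all supports lie in one ball. We call $\Phi$ *continuous* if this implies $\Phi f_n\to\Phi f$ pointwise. Every map that is continuous for the supremum norm, or for the inductive limit topology, has this property. So does every *integral operator*, by which we mean a map of the form assumed in [1]:

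$$[\Phi f](x)=\int k(x,y)f(y)\,dy,\qquad k:\mathbb R^3\times\mathbb R^3\to\mathbb R^{K_2\times K_1}\text{ continuous}. \tag{3}$$

A *kernel* is a continuous function $\kappa:\mathbb R^3\to\mathbb R^{K_2\times K_1}$. It acts by the cross-correlation $[\kappa\star f](x)=\int\kappa(y-x)f(y)\,dy$, and it is *steerable* if

$$\kappa(rx)\rho_1(r)=\rho_2(r)\kappa(x)\qquad\text{for all } r\in\mathrm{SO}(3),\ x\in\mathbb R^3. \tag{4}$$

The identity map is equivariant, but it is not an integral operator. Indeed, take uniformly bounded fields with $f_n(0)=v\ne0$ whose supports shrink to the origin. The integral in (3) at $x=0$ then tends to $0$ rather than $v$. A theorem about general linear maps must therefore allow limits of kernels, or generalized kernels.

## 4 SE(3)-Equivariant Linear Maps

Sec. 4.1 proves the main theorem for arbitrary $\rho_1$ and $\rho_2$. Sec. 4.2 lists the steerable kernels between irreducible features, and Sec. 4.3 compares the proof with earlier ones.

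### 4.1 The Kernel of an Equivariant Map

Let $\delta_n(x)$ be the radial bump $\max(0,1-n\|x\|)$, scaled to have integral one. Given a linear map $\Phi$, define its *impulse response* $\kappa_n$ by

$$\kappa_n(x)\,v:=[\Phi(\delta_nv)](-x),\qquad v\in\mathbb R^{K_1}. \tag{5}$$

Since $\Phi$ takes values in $\mathcal F_2$, this is a compactly supported kernel.

**Lemma 1.** *If $\Phi$ is continuous and equivariant, then each $\kappa_n$ is steerable, and $\kappa_n\star f\to\Phi f$ pointwise for every $f\in\mathcal F_1$.*

*Proof.* Since $\delta_n$ is radial, $\delta_n\rho_1(r)v=\pi_1(r)(\delta_nv)$. Hence, by (2),

$$\kappa_n(rx)\rho_1(r)v=[\Phi\pi_1(r)(\delta_nv)](-rx)=\rho_2(r)\kappa_n(x)v .$$

Next, the blurred field $[\delta_n*f](x)=\int\delta_n(x-y)f(y)\,dy$ is a superposition of translated bumps. Its Riemann sums converge in $\mathcal F_1$, because the integrand is continuous and compactly supported in $(x,y)$. So $\Phi$ passes under the integral, and as it commutes with translations,

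$$[\Phi(\delta_n*f)](x)=\int[\Phi(\delta_nf(y))](x-y)\,dy=[\kappa_n\star f](x). \tag{6}$$

Finally, $\delta_n*f\to f$ in $\mathcal F_1$ by uniform continuity of $f$, so the left side tends to $[\Phi f](x)$. $\square$

**Theorem 2.** *Let $\Phi:\mathcal F_1\to\mathcal F_2$ be linear and continuous.*

*(a) $\Phi$ is equivariant exactly when there is a sequence of steerable kernels whose cross-correlations with $f$ converge pointwise to $\Phi f$, for every $f$.*

*(b) An integral operator $\Phi$ is equivariant exactly when there is a single steerable kernel $\kappa$ with $\Phi f=\kappa\star f$ for every $f$.*

*Proof.* Suppose that $\Phi$ is equivariant. Lemma 1 provides the sequence in (a). In case (b),

$$\kappa_n(x)=\int k(-x,y)\,\delta_n(y)\,dy\ \longrightarrow\ k(-x,0)=:\kappa(x)$$

uniformly on compact sets. Thus $\kappa$ is steerable, and $\Phi f=\lim_n\kappa_n\star f=\kappa\star f$.

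Conversely, for any steerable $\kappa$, the substitution $y\mapsto gy$ gives

$$[\kappa\star\pi_1(g)f](gx)=\int\kappa(r(y-x))\,\rho_1(r)f(y)\,dy=\rho_2(r)[\kappa\star f](x).$$

This is (2), and it is preserved by pointwise limits. $\square$

Part (b) is the theorem proved in [1]. Part (a) covers the remaining continuous maps, and by Sec. 3.2 the limit in it cannot be dropped. The continuity hypothesis can be dropped; see Theorem 6 in the Supplementary Material.

### 4.2 Completeness of the Steerable Kernel Basis

Weiler et al. complement their theorem with a list of all steerable kernels. We verify this list too.

Let the $2J+1$ components of $Y^J$ be a basis of the real homogeneous harmonic polynomials of degree $J$, orthonormal on the unit sphere. The orthogonal Wigner matrices are defined by $Y^J(rx)=D^J(r)Y^J(x)$.

Two textbook facts [15, Ch. II] are needed to write the basis down. First, every continuous finite-dimensional real representation of $\mathrm{SO}(3)$ is a direct sum of representations $D^l$. Constraint (4) splits into blocks accordingly, so we may take $\rho_1=D^l$ and $\rho_2=D^j$. Second, there is an orthogonal matrix $Q$ such that

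$$Q\,[D^j(r)\otimes D^l(r)]\,Q^T=\bigoplus_{J=|j-l|}^{j+l}D^J(r)\qquad\text{for all }r. \tag{7}$$

Let $Q_J$ be the block of rows of $Q$ belonging to $J$. Let $\operatorname{vec}$ flatten a matrix row by row, and put $e=(0,0,1)$.

**Lemma 3.** *The vectors fixed by $D^J(r)$ for all rotations $r$ about $e$ form a line, spanned by $Y^J(e)$.*

*Proof.* The vector $Y^J(e)$ is fixed. It is nonzero, since otherwise $Y^J$ would vanish on the whole sphere.

Let $w$ be a fixed vector orthogonal to it. The harmonic polynomial $h=w\cdot Y^J$ is invariant under rotations about $e$ and vanishes at $e$. Therefore

$$h=\sum_{1\le m\le J/2}c_m\,\sigma^mx_3^{J-2m},\qquad \sigma=x_1^2+x_2^2 .$$

Suppose that $c_m$ is the first nonzero coefficient. Then $\Delta h$ equals $4m^2c_m\sigma^{m-1}x_3^{J-2m}$ plus a multiple of $\sigma^m$, contradicting $\Delta h=0$. So $h=0$, and hence $w=0$. $\square$

**Theorem 4.** *The steerable kernels from order $l$ to order $j$ are exactly those of the form*

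$$\operatorname{vec}\kappa(su)=\sum_{J=|j-l|}^{j+l}\varphi_J(s)\,Q_J^T\,Y^J(u),\qquad s\ge0,\ \|u\|=1,$$

*where the $\varphi_J$ are continuous and $\varphi_J(0)=0$ for $J>0$. The profiles $\varphi_J$ are unique.*

*Proof.* Put $\eta_J=Q_J\operatorname{vec}\kappa$. By (7), steerability is equivalent to $\eta_J(rx)=D^J(r)\eta_J(x)$ for every $J$.

If this holds, Lemma 3 gives $\eta_J(se)=\varphi_J(s)Y^J(e)$ for a unique $\varphi_J$, which is continuous. Rotating $e$ to $u$ gives $\eta_J(su)=\varphi_J(s)Y^J(u)$. For $J>0$ the function $Y^J$ is not constant on the sphere, so $\varphi_J(0)=0$.

Conversely, such profiles define continuous functions $\eta_J$ with the required transformation law. $\square$

### 4.3 Comparison with Earlier Proofs

The table shows how each proof obtains its kernel.

| Proof | Linear maps covered | Source of the kernel |
|---|---|---|
| Weiler et al. [1] | integral operators | assumed |
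| Jenner and Weiler [5] | continuous, on smooth fields | Schwartz distributions |
| Kundu and Kondor [6] | bounded | Riesz–Markov–Kakutani theorem |
| Sec. 4.1 | continuous | formula (5) |

Sec. 4.1 invokes no result beyond calculus. In particular, it never deduces that two kernels agree from the fact that their operators agree. Its kernels are also ordinary functions, to which Theorem 4 applies directly. Starting from a measure or a distribution, one would need a further smoothing argument to reach that point.

The gain has two limits. For part (b) alone, evaluation at the origin gives a proof of similar length, and we save only the uniqueness step. The larger saving is that the same few lines handle all continuous maps. Also, to express the limit in part (a) as a measure, we do use the Riesz theorem. That optional reformulation is Corollary 7, and nothing else depends on it.

## 5 Conclusion

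We have proved the convolution theorem for 3D Steerable CNNs by constructing the kernel as an impulse response. Rotation equivariance makes the response to a radial bump steerable, and translation equivariance turns a superposition of bumps into a cross-correlation. Together with Theorem 4, this shows that the spherical harmonic kernels of [1] represent every equivariant integral operator exactly, and every other equivariant linear layer in the limit.

---

# Supplementary material

The main text does not depend on anything below.

## 1 Linear maps without a continuity hypothesis

Weiler et al. work with continuous maps, but their theorem is worded for linear maps in general. We show that Theorem 2(a) holds in this generality too. For a polynomial $p:\mathbb R^3\to\mathbb R^{K_2}$, define the moment

$$M_p(f)=\int p(x)\cdot[\Phi f](x)\,dx .$$

**Lemma 5.** *Let $\Phi:\mathcal F_1\to\mathcal F_2$ be linear and commute with translations. For every polynomial $p$ and every closed ball $B$, the functional $M_p$ is bounded in the supremum norm on the fields supported in $B$.*

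*Proof.* Suppose that this fails for $p$ and $B$. Fix an integer $d>\deg p$, and define the commuting difference operators

$$A_m=(\tau_{2^{-m}e}-1)^d,\qquad A_m'=(\tau_{-2^{-m}e}-1)^d,\qquad P_m=A_1\cdots A_m .$$

Since $\Phi$ commutes with translations, $M_q(A_mh)=M_{A_m'q}(h)$ for every polynomial $q$ and every $h\in\mathcal F_1$.

Each $A_m'$ annihilates $p$. Each is also surjective on polynomials, because a difference of step $a\neq0$ sends $x_3^{i+1}$ to $(i+1)a\,x_3^i$ plus lower powers. Choose polynomials $p_m$ with $A_1'\cdots A_m'p_m=p$. Then, for all $h\in\mathcal F_1$,

$$M_{p_m}(P_mh)=M_p(h),\qquad M_{p_m}(P_{m+1}h)=0. \tag{8}$$

Put $b_m=\max_{\|x\|\le m}\|p_m(x)\|>0$. By assumption, $|M_p|$ takes arbitrarily large values on arbitrarily small fields supported in $B$. The first identity in (8) therefore lets us choose such fields $f_1,f_2,\dots$ successively, with

$$\|f_m\|_\infty\le4^{-dm},\qquad \Big|M_{p_m}\Big(\sum_{i\le m}P_if_i\Big)\Big|>m\,b_m .$$

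The operator $A_i$ multiplies the supremum norm by at most $2^d$ and enlarges supports by at most $d\,2^{-i}$. Hence the series

$$f=\sum_{i\ge1}P_if_i,\qquad h_m=f_{m+1}+\sum_{i\ge m+2}A_{m+2}\cdots A_if_i$$

converge in $\mathcal F_1$, and $f=\sum_{i\le m}P_if_i+P_{m+1}h_m$. The second identity in (8) now gives $|M_{p_m}(f)|>m\,b_m$ for every $m$.

But $\Phi f$ has compact support, so $|M_{p_m}(f)|\le b_m\int\|[\Phi f](x)\|\,dx$ for all large $m$. This is a contradiction. $\square$

**Theorem 6.** *Theorem 2(a) holds for every linear map $\Phi:\mathcal F_1\to\mathcal F_2$. If $\Phi$ is equivariant, its impulse responses satisfy $\kappa_n\star f=\delta_n*\Phi f$, so the convergence is uniform.*

*Proof.* Continuity was not used for the steerability of $\kappa_n$, nor for the converse direction. It therefore suffices to prove the stated identity. Write the blurred field in two ways:

$$\int\tau_y(\delta_nf(y))\,dy=\delta_n*f=\int\delta_n(y)\,\tau_yf\,dy .$$

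The Riemann sums of both integrals converge in $\mathcal F_1$, so by Lemma 5 we may apply $M_p$ under each integral. Commuting $\Phi$ with $\tau_y$ and exchanging the order of integration gives

$$\int p\cdot(\kappa_n\star f)\,dx=\int p\cdot(\delta_n*\Phi f)\,dx .$$

The difference $\kappa_n\star f-\delta_n*\Phi f$ is thus continuous, compactly supported and orthogonal to all polynomials. By the Weierstrass theorem, it is a uniform limit of polynomials on its support. It is therefore orthogonal to itself, and vanishes. $\square$

## 2 The limiting kernel as a measure

To connect with [5, 6], we identify the limit of the impulse responses. Only this section uses the following standard theorems [16, Chs. 5 and 6].

- **Banach–Steinhaus.** The pointwise limit of a sequence of bounded linear functionals on a Banach space is bounded.
- **Riesz.** Let $U$ be an open ball. A bounded linear functional on the continuous functions on $U$ that tend to zero at its boundary is integration against a unique finite signed Borel measure on $U$.
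- **Baire.** A Banach space that is a countable union of closed subspaces equals one of them.

**Corollary 7.** *A linear map $\Phi:\mathcal F_1\to\mathcal F_2$ is equivariant exactly when*

$$[\Phi f](x)=\int d\mu(y)\,f(x+y)$$

*for a compactly supported $K_2\times K_1$ matrix $\mu$ of finite signed measures with $\mu(rE)\rho_1(r)=\rho_2(r)\mu(E)$ for all rotations $r$ and Borel sets $E$.*

*Proof.* Let $\Phi$ be equivariant. By Theorem 6 and Banach–Steinhaus, each map $f\mapsto[\Phi f](x)$ is bounded on the fields supported in any given closed ball. Apply the Riesz theorem to the entries of $f\mapsto[\Phi f](0)$ on every open ball. By uniqueness, the resulting measures fit together into a locally finite $\mu$. Translation equivariance gives the formula at every $x$.

Let $X$ be the Banach space of fields supported in the closed unit ball. The closed subspaces

$$X_N=\{f\in X:\ [\Phi f](x)=0\text{ whenever }\|x\|>N\}$$

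cover $X$, so $X=X_N$ for some $N$. Then $\mu$ vanishes on the open unit ball about $-x$ whenever $\|x\|>N$. Hence $\mu$ has compact support.

For a rotation $r$ and $x=0$, Eq. (2) reads

$$\int d\mu(y)\,\rho_1(r)f(r^{-1}y)=\rho_2(r)\int d\mu(y)\,f(y). \tag{9}$$

By uniqueness, the validity of (9) for all $f$ is equivalent to the stated constraint on $\mu$.

Conversely, any such $\mu$ defines a linear map $\mathcal F_1\to\mathcal F_2$, and (9) applied to $f(x+\cdot\,)$ is (2). $\square$
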